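\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\F}{\mathcal F}
\newcommand{\fennel}{\textsc{Fennel}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\title{Streaming Graph Partitioning without a Planted Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming partitioners such as \fennel{} place the vertices of a graph on $k$ machines as they arrive. They work well in practice, but their comparison with the best partition has relied on planted models. We show that a random arrival order is enough, and we determine the price of streaming.

On every graph with $n$ vertices and at most $m$ edges, partitioning the first $B$ vertices optimally and then running \fennel{} gives a perfectly balanced partition with $\OPT+O(kn\sqrt{m/B})$ cut edges in expectation. If no decision may be postponed, a variant achieves $\OPT+O(kn^{1/3}m^{2/3})$. For bisection these bounds are optimal up to a constant factor, even among algorithms that have unlimited time and memory and see complete adjacency lists. If a small imbalance is allowed, we obtain $(1+\delta)\OPT+\tilde O(\min\{n^2/B,\sqrt{mn}\})$. This additive term is optimal up to logarithmic factors among algorithms that see only the edges between arrived vertices.
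\end{abstract}

\section{Introduction}

A distributed graph system must spread the vertices of a graph evenly over $k$ machines so that few edges run between machines. Very large graphs are often partitioned while they are being loaded. In the model of Stanton and Kliot \cite{SK}, vertices arrive one at a time and a placed vertex is never moved. Greedy rules for this model, such as \fennel{} \cite{fennel}, are fast and give good partitions on real networks.

The theory explains little of this success. Stanton \cite{Stanton} showed that a streaming partitioner cuts $\Omega(n)$ edges of a cycle, even in random order, and therefore turned to the planted partition model. Tsourakakis \cite{Ts} added two ideas in that model: postpone the decisions on the first $B$ vertices, and use them as a seed for counting walks of length two. He also pointed out that the model does not describe real networks, and proposed graphs with power law degrees and small separators as the next case to study.

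We address the question behind these works. On an \emph{arbitrary} graph that arrives in random order, how many more edges than the optimum must a streaming partitioner cut, and how much does postponing $B$ vertices help? We call the expected excess the \emph{regret}.

\spara{Summary of our contributions.} Let $d=2m/n$.
\begin{itemize}
\item We determine the worst-case regret for perfectly balanced bisection. For $d$ above a constant and $B$ below a constant fraction of $n$, it is
\[
\Theta\Big(\min\big\{n^{1/3}m^{2/3},\ n\sqrt{m/B}\big\}\Big).
\]
The upper bound holds for every $k$, with an extra factor $k$. Without a buffer, the price of streaming is thus a $\Theta(d^{-1/3})$ fraction of the edges. A buffer starts to help at size $n/d^{1/3}$.

\item The upper bound is attained by \fennel{} started from a seed. More generally, on every graph \fennel{} preserves the quality of \emph{any} balanced partition of the seed, so any offline method can supply that partition. The lower bound shows that no other rule, including walks of any length, gains more than a constant factor in the worst case.

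\item For graphs with small cuts we prove a multiplicative guarantee. With imbalance $1+\epsilon$ and a buffer holding any fixed fraction of the vertices, the expected cut is $(1+\delta)\OPT+n\,\mathrm{polylog}(n)$. We determine the additive term for every buffer size, up to logarithmic factors.
\end{itemize}
To our knowledge, no streaming partitioner was previously known to have regret $o(m)$ on all graphs of growing average degree. Our guarantees against $\OPT$ use an optimal partition of the seed, which may take time exponential in the seed size. The rest of the algorithm takes time $O(m+nk)$.

\spara{Structure of the paper.} Section~\ref{sec:related} covers earlier work and the tools we need. Section~\ref{sec:alg} states the results and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open problems.

\section{Related Work}\label{sec:related}

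\subsection{Existing Work}

\spara{Streaming balanced graph partitioning.} The model and the first greedy rules are from \cite{SK,fennel}. Buffered partitioners combine such rules with offline methods and have been studied experimentally \cite{FS,BuffCut}. Recovery of planted communities from a stream is analyzed in \cite{Stanton,Ts,YLP,Wu}. Online repartitioning \cite{Avin} is a different problem, in which vertices may migrate at a cost.

\spara{Sampling and greedy algorithms for cuts.} Goldreich, Goldwasser and Ron \cite{GGR} build partitions of dense graphs from a constant-size sample, with additive error $\epsilon n^2$. The closest algorithmic work is by Mathieu and Schudy \cite{MS}. For dense Max-Cut, they try all labelings of a sample and extend each one greedily in random order. Their analysis follows the labeling that agrees with a fixed optimum. A streaming partitioner must commit to one labeling, chosen from the sample itself. It must also respect capacities, and for sparse graphs its error must scale with $m$.

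How well a random induced subgraph predicts the \emph{value} of the maximum cut is studied in \cite{RV,MS,BDV}. The optimal sample size $\Theta(\epsilon^{-2})$ for dense graphs was found recently \cite{BW,BK,He}, and \cite{BW} also treats sparse graphs. Our $1/\sqrt B$ rate agrees with those results, and we claim no new sampling theorem for Max-Cut. Our subject is the cost of irrevocable placement.

\spara{Techniques.} We use the ghost sample of learning theory, in its form for classes that depend on the sample \cite{Foster}. Lemma~\ref{lem:offset} combines subsampling covers \cite{SFBL}, chaining for nonnegative losses \cite{SST} and offset complexities \cite{LRS}. Exponential prices are standard in random-order packing \cite{AD}. The indistinguishability step in Section~\ref{sec:lower} is a second moment computation of the kind used for block models \cite{MNS}.

\subsection{Theoretical Preliminaries}

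Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. For a bounded set $\mathcal H\subseteq\mathbb R^r$, let $\Rad(\mathcal H)=\E\sup_{h\in\mathcal H}\sum_j\xi_jh_j$. The following facts are standard.

\begin{lemma}\label{lem:min}
The set of coordinatewise minima of $k$ members of $\mathcal H$ has $\Rad$ at most $k\,\Rad(\mathcal H)$.
\end{lemma}
\noindent This follows by induction from $2\min(a,b)=a+b-|a-b|$ and the contraction principle \cite{MRT}.

\begin{lemma}\label{lem:finite}
For finite $\mathcal D\subseteq\mathbb R^r$ and $\lambda>0$, we have $\E\max_{\Delta\in\mathcal D}\big(\langle\xi,\Delta\rangle-\lambda\|\Delta\|_2^2\big)\le\ln|\mathcal D|/(2\lambda)$.
\end{lemma}
\noindent This follows from $\E\exp(2\lambda\langle\xi,\Delta\rangle-2\lambda^2\|\Delta\|_2^2)\le1$ and Jensen's inequality.

\begin{lemma}\label{lem:chernoff}
If $X$ is binomial with mean $\mu$, then $\Pr[|\sqrt X-\sqrt\mu|>z]\le2e^{-z^2}$.
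\end{lemma}
\noindent This is the Chernoff bound together with $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

\begin{lemma}\label{lem:noise}
Let $M$ be a symmetric $N\times N$ matrix with zero diagonal. Suppose the entries above the diagonal are independent, centered, lie in $[-1,1]$ and have variance at most $2p$, where $Np\ge1$. Then $\E\max_{x\in[-1,1]^N}|x^\top Mx|=O(N^{3/2}\sqrt p)$.
\end{lemma}
\noindent The maximum is attained at one of the $2^N$ corners, so Bernstein's inequality and a union bound apply. We also use that sampling without replacement does not increase the variance of a sum.

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Notation}

The graph $G=(V,E)$ is simple and has $n$ vertices and at most $m\le n^2/2$ edges. The partitioner knows $n$ and the bound $m$. We write $N(v)$ for the set of neighbors of $v$. A partition into $k\ge2$ clusters has \emph{imbalance} $\nu$ if each cluster has at most $\nu n/k$ vertices. It is \emph{perfectly balanced} if $\nu=1$. We write $\OPT$ for the smallest cut of a perfectly balanced partition.

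We put $L=\ln(4n)$, and $O(\cdot)$ hides only absolute constants. We ignore rounding, and assume that $k$ divides $n$ and the seed size.

\subsection{Streaming Model}

The graph is fixed, and its vertices arrive in a uniformly random order $v_1,\dots,v_n$. Let $V_t=\{v_1,\dots,v_t\}$. In the \emph{back-edge model} a vertex reveals its edges to earlier vertices. In the \emph{incidence model} it reveals all its edges.

A partitioner has \emph{buffer} $B\le n$ if at most $B$ arrived vertices are unplaced after each step. Placements are final, and all vertices must be placed at the end. We write $\cut$ for the final number of cut edges. Our algorithms need only back edges. Our lower bounds allow randomization and unlimited time and memory.

\subsection{Results and useful lemmas}

\begin{theorem}[Perfect balance]\label{thm:main}
Let $B_0=n^{4/3}m^{-1/3}$.
\begin{enumerate}
\item[(a)] There is a back-edge partitioner with buffer $B$ whose output is perfectly balanced and satisfies, on every graph,
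\[
\E\,\cut\le\OPT+O\Big(kn\sqrt{\tfrac{m}{B+B_0}}\Big).
\]
\item[(b)] There is a constant $c>0$ with the following property. Let $k=2$, $m\ge n/c$ and $B\le cn$. For every perfectly balanced partitioner with buffer $B$ in the incidence model, there is a graph with at most $m$ edges on which
\[
\E\,\cut\ge\OPT+c\,n\sqrt{\tfrac{m}{B+B_0}} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Small cuts]\label{thm:small}
Let $B_1=n^{3/2}m^{-1/2}$.
\begin{enumerate}
\item[(a)] For $\epsilon\in(0,1]$ there is a back-edge partitioner with buffer $B$ and imbalance $1+\epsilon$ that satisfies, on every graph and for every $\delta\in(0,1]$,
\[
\E\,\cut\le(1+\delta)\OPT+O\Big(\frac{k^2L^7}{\epsilon^2\delta}\cdot\frac{n^2}{B+B_1}\Big).
\]
\item[(b)] There is a constant $c>0$ with the following property. Let $k=2$, $m\ge n/c$ and $B\le cn$. For every back-edge partitioner with buffer $B$ and imbalance $3/2$, there is a graph with at most $m$ edges and $\OPT=0$ on which $\E\,\cut\ge cn^2/(B+B_1)$.
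\end{enumerate}
\end{theorem}

Both upper bounds come from one algorithm. When $V_t$ has been placed, let $s_i$ be the size of cluster $i$ and let $\cut_t$ be the number of cut edges inside $V_t$. Let $c_i(v)$ be the number of neighbors of $v$ in $V_t$ that lie outside cluster $i$.

\medskip
\noindent\framebox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item Hold the first $B$ vertices, the \emph{seed}. Partition $G[V_B]$ by any offline method and place these vertices accordingly.
\item For $t=B,\dots,n-1$, compute prices $\pi_1,\dots,\pi_k$ from $t$ and the loads $s_i$. Place $v_{t+1}$ in a cluster $i$ that minimizes $c_i(v_{t+1})+\pi_i$ among the clusters that are not full.
\end{enumerate}
\end{minipage}}
\medskip

The analysis rests on one idea. The next vertex should cost no more than an average old vertex costs in its present cluster. If so, the normalized cut $\cut_t/t^2$ does not grow. The difficulty is that the current partition was fitted to $V_t$, so we need a bound that holds for all partitions and all prices at once.

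For $X\subseteq V$, let $\F(X)$ be the class of functions
\[
f(v)=\min_{i\le k}\big(|N(v)\cap Y_i|+\pi_i\big),\qquad Y_1,\dots,Y_k\subseteq X,\quad \min_i\pi_i=0 .
\]
This class grows with $X$ and contains the zero function. For $\eta\in[0,1]$ and $1\le t<n$, put
\[
\Gamma_t(\eta)=\sup_{f\in\F(V_t)}\Big(\frac1{n-t}\sum_{v\notin V_t}f(v)-\frac{1+\eta}t\sum_{v\in V_t}f(v)\Big)\ \ge0 .
\]
We write $\E_t$ for expectation given everything up to time $t$.

\begin{lemma}\label{lem:step}
Let the prices be determined at time $t$, and let $A_t=(2\cut_t+\sum_is_i\pi_i)/t$. Then
\[
\E_t\min_i\big(c_i(v_{t+1})+\pi_i\big)\le A_t+\eta\big(A_t-\min_i\pi_i\big)+\Gamma_t(\eta).
\]
\end{lemma}

\begin{proof}
The function $f=\min_i(c_i+\pi_i)-\min_i\pi_i$ belongs to $\F(V_t)$. For $u\in V_t$, bound the minimum by the term of the cluster that contains $u$. This shows that the average of $f$ on $V_t$ is at most $A_t-\min_i\pi_i$. Finally, $v_{t+1}$ is uniform on $V\setminus V_t$.
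\end{proof}

In the next three lemmas, $r=\min\{t,n-t\}$. Also, $T$ is a uniformly random set of $t+r\le2t$ vertices, and $a_1,\dots,a_r$ are distinct uniformly random elements of $T$.

\begin{lemma}\label{lem:sym}
$\displaystyle \E\,\Gamma_t(\eta)\le\frac{2+\eta}r\,\E\sup_{f\in\F(T)}\sum_{j=1}^r\Big(\xi_j-\frac\eta{2+\eta}\Big)f(a_j)$.
\end{lemma}

\begin{proof}
Choose distinct $b_1,\dots,b_r$ at random in $T\setminus\{a_1,\dots,a_r\}$. Let $(o_j,u_j)=(a_j,b_j)$ if $\xi_j=1$, and $(o_j,u_j)=(b_j,a_j)$ otherwise. The set $S=T\setminus\{o_1,\dots,o_r\}$ is distributed as $V_t$. Given $S$, each $o_j$ is uniform on $V\setminus S$ and each $u_j$ is uniform on $S$. Jensen's inequality and $\F(S)\subseteq\F(T)$ give
\[
\E\,\Gamma_t(\eta)\le\frac1r\,\E\sup_{f\in\F(T)}\sum_j\big(f(o_j)-(1+\eta)f(u_j)\big).
\]
The class $\F(T)$ does not depend on the signs. The $j$th term equals
\[
\big((1+\tfrac\eta2)\xi_j-\tfrac\eta2\big)f(a_j)+\big(-(1+\tfrac\eta2)\xi_j-\tfrac\eta2\big)f(b_j).
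\]
Take the supremum separately over the two halves, which have the same expectation.
\end{proof}

\begin{lemma}\label{lem:gamma}
$\E\,\Gamma_t(0)\le6k\,\dfrac tn\sqrt{\dfrac mr}$.
\end{lemma}

\begin{proof}
Fix $T$ and the $a_j$, and let $D(v)=|N(v)\cap T|$. Some price is zero, so $f(v)\le D(v)$. Hence replacing each $\pi_i$ by $\min\{\pi_i,D(v)\}$ does not change $f(v)$. So $f$ is a minimum of $k$ functions of the form
\[
h(v)=|N(v)\cap Y|+\min\{\pi,D(v)\}=\sum_{u\in T}\mathbf 1[u\in N(v)]\,z_u+\sum_{\ell=1}^{|T|}\mathbf 1[D(v)\ge\ell]\,z'_\ell ,
\]
with coefficients $z_u,z'_\ell\in[0,1]$ that do not depend on $v$. Thus $(h(a_j))_j$ is a combination of $2|T|$ fixed $0/1$ columns, which contain $2\sum_jD(a_j)$ ones in total.

A column with $w$ ones contributes at most $\E(\xi_1+\dots+\xi_w)_+\le\sqrt w/2$ to $\Rad$. By Cauchy--Schwarz, the functions $h$ therefore have $\Rad$ at most $(|T|\sum_jD(a_j))^{1/2}$. Also $\E D(a_j)\le2m|T|/n^2$. Lemmas~\ref{lem:min} and~\ref{lem:sym} now give
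\[
\E\,\Gamma_t(0)\le\frac{2k}r\cdot\frac{|T|\sqrt{2mr}}n\le6k\,\frac tn\sqrt{\frac mr}.\qedhere
\]
\end{proof}

If we accept a multiplicative loss $\eta>0$, the dependence on the number of edges disappears.

\begin{lemma}\label{lem:offset}
For $\eta\in(0,1]$, we have $\E\,\Gamma_t(\eta)=O\big(kL^4t/(\eta r)\big)$.
\end{lemma}

\begin{proof}
Fix $T$ and the $a_j$, and regard each $f\in\F(T)$ as a vector indexed by $j$. By Lemma~\ref{lem:sym} it suffices to prove
\begin{equation}\label{eq:offset}
\E\sup_f\sum_j(\xi_j-\eta/3)f_j=O(kL^4|T|/\eta).
\end{equation}
We have $0\le f_j\le|T|$, so \eqref{eq:offset} is trivial when $|T|\le L$. Capping the prices at $|T|$ and rounding them down changes each $f_j$ by at most one. We may therefore assume that the prices lie in $\{0,\dots,|T|\}$.

Put $q_\ell=4^{-\ell}$ and $\omega_\ell=\sqrt{L/q_\ell}$. Let $J$ be the least integer with $\omega_J^2\ge|T|$, so $1\le J\le L$. Fix $f$, given by sets $Y_i$ and prices $\pi_i$. For $0<\ell<J$, keep each element of $Y_i$ independently with probability $q_\ell$. Apply Lemma~\ref{lem:chernoff} with $z=\sqrt L$ to the size of the sample and to its $r$ intersections with the sets $N(a_j)$. Since $q_\ell|T|>L$, some outcome $Y_i^\ell$ has at most $4q_\ell|T|$ elements and satisfies
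\[
\Big|\sqrt{|N(a_j)\cap Y_i^\ell|/q_\ell}-\sqrt{|N(a_j)\cap Y_i|}\Big|\le\omega_\ell\qquad\text{for all }j .
\]
Let $g_j^\ell=\min_i\big(|N(a_j)\cap Y_i^\ell|/q_\ell+\pi_i\big)^{1/2}$. Then $|g^\ell_j-\sqrt{f_j}|\le\omega_\ell$. Define $f_j^\ell=((g_j^\ell-\omega_\ell)_+)^2$, and put $f^0=f$ and $f^J=0$. For all $0\le\ell\le J$,
\[
\sqrt{f_j}-2\omega_\ell\le\sqrt{f_j^\ell}\le\sqrt{f_j}.
\]
Hence the increments $\Delta^\ell=f^{\ell-1}-f^\ell$ sum to $f$ and satisfy $\|\Delta^\ell\|_2^2\le16\,\omega_\ell^2\sum_jf_j$.

For $\ell<J$, the vector $f^\ell$ is determined by $k$ prices and $k$ subsets of $T$ of size at most $4q_\ell|T|$. As $f$ varies, the logarithm of the number of its values is at most $5kLq_\ell|T|=5kL^2|T|/\omega_\ell^2$. For $\Delta^\ell$ this logarithm is at most $25kL^2|T|/\omega_\ell^2$. With $\lambda_\ell=\eta/(48J\omega_\ell^2)$ we have
\[
\sum_j(\xi_j-\eta/3)f_j\le\sum_{\ell=1}^J\big(\langle\xi,\Delta^\ell\rangle-\lambda_\ell\|\Delta^\ell\|_2^2\big).
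\]
By Lemma~\ref{lem:finite}, the maximum of each term has expectation at most $600kL^2J|T|/\eta$. Summing over $\ell$ gives \eqref{eq:offset}.
\end{proof}

\subsection{Perfectly balanced partitions}

Give each cluster capacity $n/k$, and use the prices
\begin{equation}\label{eq:quad}
\pi_i=\alpha\,(s_i-t/k),\qquad \alpha=2km\sqrt B/n^2 .
\end{equation}
Step 2 then maximizes the number of neighbors in cluster $i$ minus $\alpha s_i$. This is \fennel{} with a quadratic cost \cite{fennel}.

\begin{theorem}\label{thm:fennel}
For every graph and every method that produces a perfectly balanced partition of the seed, the prices \eqref{eq:quad} give
\[
\E\,\cut\le(n/B)^2\,\E\,\cut_B+33\,kn\sqrt{m/B}.
\]
\end{theorem}

\begin{proof}
Let $\tau\le n$ be the first time at which a cluster is full. Define
\[
F_t=\cut_t+\frac\alpha2\sum_i(s_i-t/k)^2,\qquad \Phi_t=(n/t)^2F_t .
\]
Placing $v$ in cluster $i$ increases $F_t$ by $c_i(v)+\pi_i+\frac\alpha2(1-\frac1k)$. Moreover $A_t=2F_t/t$. For $B\le t<\tau$, Lemma~\ref{lem:step} with $\eta=0$ gives $\E_tF_{t+1}\le(1+2/t)F_t+\Gamma_t(0)+\alpha/2$. Therefore
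\[
\E_t\Phi_{t+1}\le\Phi_t+\frac{n^2}{(t+1)^2}\Big(\Gamma_t(0)+\frac\alpha2\Big).
\]
The seed is perfectly balanced, so $\Phi_B=(n/B)^2\cut_B$. Splitting the range of $t$ at $n/2$ shows that
\[
\sum_{t=B}^{n-1}\frac t{(t+1)^2\sqrt{\min\{t,n-t\}}}\le\frac2{\sqrt B}+\frac{2\sqrt2}{\sqrt n}\le\frac5{\sqrt B}.
\]
Since $\Gamma_t(0)\ge0$, optional stopping and Lemma~\ref{lem:gamma} yield
\begin{equation}\label{eq:phitau}
\E\,\Phi_\tau\le(n/B)^2\,\E\,\cut_B+30kn\sqrt{m/B}+km/\sqrt B .
\end{equation}

After time $\tau$ we count every new edge as cut. Let $\bar d_t$ be the average degree of $V\setminus V_t$. Its mean is $\bar d_0\le2m/n$, and its variance is at most $2m/(n-t)$, because $\frac1n\sum_v\deg(v)^2\le2m$. Hence
\[
\E\sum_{t\ge\tau}\deg(v_{t+1})=\sum_{t<n}\E\big[\mathbf 1[\tau\le t]\,\bar d_t\big]\le\frac{2m}n\,\E(n-\tau)+3\sqrt{mn}.
\]
The full cluster has $s_i-\tau/k=(n-\tau)/k$, so $\cut_\tau\le\Phi_\tau-\alpha(n-\tau)^2/(2k^2)$. For every real $g$,
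\[
\frac{2m}n\,g-\frac{\alpha g^2}{2k^2}\le\frac{2k^2m^2}{\alpha n^2}=\frac{km}{\sqrt B}.
\]
Thus $\E\,\cut\le\E\,\Phi_\tau+km/\sqrt B+3\sqrt{mn}$. Combine this with \eqref{eq:phitau}, using $m\le n^2/2$, $B\le n$ and $k\ge2$.
\end{proof}

\begin{lemma}\label{lem:seed}
An optimal perfectly balanced partition of the seed satisfies
\[
(n/B)^2\,\E\,\cut_B\le\OPT+6m\sqrt{k/B}.
\]
\end{lemma}

\begin{proof}
Restrict an optimal partition of $G$ to $V_B$. From each cluster with more than $B/k$ vertices, move a uniformly random set of surplus vertices to the smaller clusters.

An edge $uv$ lies inside $V_B$ with probability at most $(B/n)^2$. Condition on this event. The number of other seed vertices in the cluster of $u$ has mean and variance at most $B/k$. The expected surplus of that cluster is therefore at most $2+\sqrt{B/k}\le3\sqrt{B/k}$. So $u$ is moved with probability at most $3\sqrt{k/B}$, and the same holds for $v$. Sum over the edges.
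\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $B\ge B_0$, Theorem~\ref{thm:fennel} and Lemma~\ref{lem:seed} give regret at most $36kn\sqrt{m/B}$.

Suppose $B<B_0$. We may assume $m\ge n$, since otherwise the bound is trivial, and then $B_0\le n$. Place the first $B_0$ vertices cyclically as they arrive, and record the edges among them. Compute an optimal partition of this seed, and run Step 2 \emph{as if} the seed had been placed that way. The real and simulated loads agree, and the two final partitions differ only on $V_{B_0}$. This costs at most $2mB_0/n$ further edges in expectation. Both $mB_0/n$ and $n\sqrt{m/B_0}$ equal $n^{1/3}m^{2/3}$.
\end{proof}

\spara{Remarks.} If the seed is partitioned by an $a$-approximation algorithm, the same proof gives $\E\,\cut\le a(\OPT+6m\sqrt{k/B})+33kn\sqrt{m/B}$. The algorithm stores only the placements and the seed graph, which has at most $mB^2/n^2$ edges in expectation. Regret $\epsilon m$ needs a seed of only $O(k^2n/(\epsilon^2d))$ vertices.

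\subsection{Graphs with small cuts}

Now give each cluster capacity $(1+\epsilon)n/k$. Put $\beta=4\ln n/\epsilon$ and $\Lambda=\beta k$, and use
\begin{equation}\label{eq:exp}
P_{t,i}=\exp\Big(\beta\Big(\frac{ks_i}t-1-\frac\epsilon2\Big)\Big),\qquad \pi_i=\frac{\Lambda(t+1)}{n^2}\,P_{t,i}.
\end{equation}

\begin{theorem}\label{thm:exp}
For every graph, every method that partitions the seed with imbalance $1+\epsilon/2$, and every $\delta\in(0,1]$, the prices \eqref{eq:exp} give
\[
\E\,\cut\le(1+\delta)(n/B)^2\,\E\,\cut_B+O\Big(\frac{k^2L^7}{\epsilon^2\delta}\cdot\frac{n^2}B\Big).
\]
\end{theorem}

\begin{proof}
We may assume $B\ge4\Lambda^2$, since otherwise the additive term exceeds $m$. Let $w_t=(n/t)^2$, $P_t=\sum_iP_{t,i}$ and $\Phi_t=w_t\cut_t+P_t$. Then $P_B\le k$. Let $\tau$ be the first time at which a cluster is full, or $n$ if there is no such time. If a cluster is full at time $\tau$, then $P_\tau\ge e^{\beta\epsilon/2}=n^2$. So $\cut\le\Phi_\tau$ in every case.

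Let $B\le t<\tau$, and suppose $v=v_{t+1}$ goes to cluster $i$. The exponent of $P_{t,j}$ changes by $z_j=\Lambda(\mathbf 1[j=i]-s_j/t)/(t+1)$, and $|z_j|\le1$. From $e^z\le1+z+z^2$ we get
\[
P_{t+1}-P_t\le w_{t+1}\Big(\pi_i-\frac1t\sum_js_j\pi_j\Big)+\frac{\Lambda^2}{(t+1)^2}P_t .
\]
Also $w_{t+1}\cut_{t+1}-w_t\cut_t\le w_{t+1}(c_i(v)-2\cut_t/t)$. Adding the two bounds,
\[
\Phi_{t+1}-\Phi_t\le w_{t+1}\big(c_i(v)+\pi_i-A_t\big)+\frac{\Lambda^2}{(t+1)^2}\Phi_t .
\]
The prices are positive, and $w_{t+1}A_t\le\frac2tw_t\cut_t+\frac\Lambda{t+1}P_t\le\frac\Lambda t\Phi_t$. Lemma~\ref{lem:step} therefore gives
\[
\E_t\Phi_{t+1}\le\Big(1+\frac{\eta\Lambda}t+\frac{\Lambda^2}{(t+1)^2}\Big)\Phi_t+w_{t+1}\Gamma_t(\eta).
\]
Take $\eta=\delta/(4\Lambda L)$. The product of the growth factors over $B\le t<n$ is at most
\[
\exp(\delta/4+\Lambda^2/B)\le1+\delta/2+2\Lambda^2/B .
\]
By Lemma~\ref{lem:offset}, $\sum_tw_{t+1}\E\,\Gamma_t(\eta)=O(kL^5n^2/(\eta B))$. Iterating the inequality for the nonnegative stopped process gives
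\[
\E\,\Phi_\tau\le\Big(1+\frac\delta2+\frac{2\Lambda^2}B\Big)\Big(w_B\,\E\,\cut_B+k+O\Big(\frac{kL^5n^2}{\eta B}\Big)\Big).
\]
The claim follows because $w_B\cut_B\le n^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
Use the best seed partition of imbalance $1+\epsilon/2$. By Chebyshev's inequality, the restriction of an optimal partition of $G$ has this imbalance except with probability at most $4k^2/(\epsilon^2B)$. Hence $(n/B)^2\,\E\,\cut_B\le\OPT+2k^2n^2/(\epsilon^2B)$. With Theorem~\ref{thm:exp} this settles the case $B\ge B_1$.

Suppose $B<B_1$. If $B_1>\epsilon n/2$, then $m\le2\sqrt{mn}/\epsilon$ and the bound is trivial. Otherwise, place the first $B_1$ vertices cyclically and simulate the algorithm with seed size $B_1$ and parameter $\epsilon/2$. Each real load exceeds the simulated one by at most $B_1/k\le\epsilon n/(2k)$. The expected extra cut is at most $2mB_1/n=2n^2/B_1$.
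\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Perfectly balanced partitions}

We build a random graph with two very different kinds of good bisection. The partitioner must commit to one kind before it can tell which is better. Complete adjacency lists reveal a great deal, so we hide the difference in a weak planted partition on groups of twin vertices. Until some member of a group arrives, its edges to other untouched groups remain unseen.

\spara{Parameters.} We choose constants in this order: $C_0\ge1$ as in \eqref{eq:Z} below, $C_1=20C_0$, a small $\gamma>0$, a large $C_2$, and a small $c$. Set
\[
t_0=C_2(B+B_0),\quad p=\frac m{2n^2},\quad N=\frac{t_0}\gamma,\quad h=\frac n{3N},\quad \theta=\frac{C_1}{\sqrt{Np}} .
\]
For large $C_2$ we have $t_0\ge8B$, $t_0\ge1000$ and $t_0/n\ge11\theta$. The last inequality holds because $B_0^{3/2}=n^2/\sqrt m$. For small $c$ we have $t_0\le\gamma n/3$. Then $h\ge1$, $\theta\le\gamma/33$ and $N\ge Np\ge(33C_1)^2$.

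\spara{The graph.} Split $V$ into sets $U_1,U_2,U_3$ of size $n/3$, and split $U_3$ into $N$ groups of size $h$. Fix signs $\sigma_v$ that are constant on groups and sum to zero on each $U_j$. All of this is known to the partitioner. The hidden data are a uniform bit $b$ and independent uniform signs $y_I$, one for each group $I$. Write $y_v=y_I$ for $v\in I$. Given these data, make the following choices independently.
\begin{itemize}
\item Join $u\in U_j$ and $v\in U_l$, unless $j=l=3$, with probability $p(1+\kappa_{jl}\sigma_u\sigma_v)$. Here $\kappa$ is symmetric, $\kappa_{11}=\kappa_{22}=1$, $\kappa_{12}=(\theta-1)/2$ and $\kappa_{13}=\kappa_{23}=-1/2$.
\item For distinct groups $I,J$, add all $h^2$ edges between them with probability $p(1+4b\theta y_Iy_J)$, and otherwise add none. There are no edges inside a group.
\end{itemize}

A bisection is a vector $x\in\{\pm1\}^V$ with sum zero. It cuts $|E|/2-x^\top Ax/4$ edges, where $A$ is the adjacency matrix. Let $\mu_j$ be the average of $\sigma_vx_v$ on $U_j$, and let $\mu_y$ be the average of $y_vx_v$ on $U_3$. Define
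\begin{gather*}
Q_b(x)=\mu_1^2+\mu_2^2-(\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3)+\theta\mu_1\mu_2+4b\theta\mu_y^2,\\
Z=\max_{x\text{ bisection}}\Big|\frac{x^\top Ax}{p(n/3)^2}-Q_b(x)\Big| .
\end{gather*}
Replace $A$ by its matrix of edge probabilities, extended by the same formulas to the diagonal and to pairs inside groups. The quadratic form of this matrix on a bisection is exactly $p(n/3)^2Q_b(x)$. The extension contributes $O(1/N)$ to $Z$, as does any rounding of the set sizes. Apply Lemma~\ref{lem:noise} once to the edges of the first type and once to the $N\times N$ matrix of groups. This gives an absolute constant $C_0$ with
\begin{equation}\label{eq:Z}
\E Z\le C_0/\sqrt{Np}=\theta/20 .
\end{equation}

Let $\zeta$ and $\zeta'$ be the averages of $\sigma_Iy_I$ and of $y_I$ over the groups. Both have mean absolute value at most $N^{-1/2}$. Put $Q_0^*=3+\theta$ and $Q_1^*=3+3\theta$.

\begin{lemma}\label{lem:landscape}
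Some bisection $x^*$ has $Q_b(x^*)\ge Q_b^*-8\theta|\zeta'|$. For any $x$, let $e_j\in\{\pm1\}$ be the sign of $\mu_j$, and let $a=2-|\mu_1|-|\mu_2|$. Then
\[
Q_b(x)\le Q_b^*-\frac a2-2\theta\,\mathbf 1\big[e_1e_2\ne(-1)^b\big]+4\theta|\zeta| .
\]
\end{lemma}

\begin{proof}
For $b=0$, take $x^*=\sigma$ on $U_1\cup U_2$ and $x^*=-\sigma$ on $U_3$. For $b=1$, take $x^*=\sigma$ on $U_1$ and $x^*=-\sigma$ on $U_2$. On $U_3$ take $y$, with the fewest changes needed to make the sum zero. Then $\mu_y=1-|\zeta'|$, which proves the first claim.

The function $D=1+\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3$ is multilinear and nonnegative at the corners of $[-1,1]^3$, so $D\ge0$. Using $\mu_j^2\le|\mu_j|$ and $\mu_1\mu_2\le e_1e_2+a$, we get
\[
Q_b(x)\le3-(1-\theta)a-D+\theta e_1e_2+4b\theta\mu_y^2 .
\]
This proves the second claim unless $b=1$ and $e_1=e_2$. In that case we may assume $e_1=e_2=1$, by replacing $x$ with $-x$ if necessary. Since $\theta\le1/10$, it suffices to show that
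\[
4\theta\mu_y^2\le D+4\theta a+4\theta|\zeta| .
\]
This is clear if $a\ge1$. If $a<1$, then $\mu_1+\mu_2>1$, and so
\[
D=(1-\mu_1)(1-\mu_2)+(1+\mu_3)(\mu_1+\mu_2)\ge1+\mu_3 .
\]
The average of $|x_v+\sigma_v|$ on $U_3$ is $1+\mu_3$. Hence $\mu_y^2\le|\mu_y|\le|\zeta|+1+\mu_3\le|\zeta|+D$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Fix the arrival order. Any guess of $b$ made from the adjacency lists of $V_{t_0}$ is wrong with probability at least $1/3$.
\end{lemma}

\begin{proof}
Edges of the first type are independent of $(b,y)$ and of the edges between groups, so we may ignore them. Let $R$ be the set of groups that meet $V_{t_0}$. Then $|R|\le t_0=\gamma N$. The lists reveal only the status of the pairs of groups that meet $R$.

Let $y'$ be an independent copy of $y$, and put $u_I=y_Iy'_I$. Under $b=0$, the likelihood ratio of $b=1$ has second moment
\[
\E\prod_{\{I,J\}\cap R\ne\emptyset}(1+\lambda u_Iu_J),\qquad \lambda=\frac{16\theta^2p}{1-p}\le\frac{32C_1^2}N .
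\]
Put $X=\sum_{I\in R}u_I$ and $Y=\sum_{I\notin R}u_I$. The second moment is at most
\[
\E\,e^{\lambda(X^2/2+XY)}\le\E\,e^{(\lambda+\lambda^2N)X^2/2}\le\big(1-(\lambda+\lambda^2N)|R|\big)^{-1/2}.
\]
The last step uses $e^{sX^2/2}=\E_ge^{\sqrt s\,gX}$ for a standard Gaussian $g$. If $\gamma$ is small in terms of $C_1$, the bound is at most $\sqrt2$. The total variation distance between the two laws is then at most $\frac12(\sqrt2-1)^{1/2}<\frac13$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Extend the partitioner in any valid way to graphs with more than $m$ edges, and let $x$ be its output. By Chebyshev's inequality, with probability at least $0.9$ the set $V_{t_0}$ contains at least $t_0/4$ vertices from each of $U_1$ and $U_2$. Fix such an order. At time $t_0$ at least $t_0/8$ vertices of each set have been placed. So for $j=1,2$, at least $t_0/16$ placed vertices of $U_j$ share a value $z_j$ of $\sigma_vx_v$.

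By Lemma~\ref{lem:hidden}, $z_1z_2\ne(-1)^b$ with probability at least $1/3$. When this happens, either $e_1e_2\ne(-1)^b$, or $e_j\ne z_j$ for some $j$. In the second case $a/2\ge3t_0/(16n)\ge2\theta$. In both cases the bound of Lemma~\ref{lem:landscape} loses at least $2\theta$. With \eqref{eq:Z} we obtain
\[
\E\big[Q_b(x^*)-Q_b(x)-2Z\big]\ge0.6\,\theta-\frac{12\theta}{\sqrt N}-0.1\,\theta\ge0.4\,\theta .
\]
Multiplying by $p(n/3)^2/4$ gives $\E[\cut-\OPT]\ge pn^2\theta/90$.

It remains to discard the graphs with too many edges. Given $(b,y)$, the number of edges has mean at most $m/2$ and variance at most $h^2m/2$. Therefore
\[
\E\big[|E|\,\mathbf 1[|E|>m]\big]\le2h^2\le pn^2\theta/180 .
\]
So some graph with at most $m$ edges has regret at least $pn^2\theta/180=\Omega(n\sqrt{m/t_0})$.
\end{proof}

\subsection{Graphs with small cuts}

Here we hide which cliques belong together behind a few connecting vertices.

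\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Let $C$ be a large constant, and set
\[
h=\frac m{Cn},\qquad t_0=C\Big(B+\frac n{\sqrt h}\Big),\qquad r=\frac n{Ct_0},\qquad a=\frac{t_0h}{8n}.
\]
For small $c$ we have $r\ge1$, $a\ge C/8$ and $2r\le a\le h/100$. Take $2g$ disjoint cliques of size $h$, and pair them by a uniformly random perfect matching. Give each pair $r$ \emph{connectors}, each adjacent to all $2h$ vertices of the pair. Let $g$ be the largest even integer with $g(2h+r)\le n$, and leave the remaining $O(n/C)$ vertices isolated. The graph has at most $m$ edges, and $\OPT=0$.

Call a pair \emph{cheap} if its component ends with fewer than $rh/2$ cut edges. In a cheap pair, each clique has fewer than $a$ vertices on its minority side, since otherwise $ah/2$ of its edges are cut. The two majority sides also agree, since otherwise every connector has $h/2$ cut edges.

At time $t_0$, call a clique \emph{committed} to a side if at least $a$ of its vertices have been placed there; if both sides qualify, choose one. Call it \emph{hidden} if no connector of its pair has arrived. We bound the exceptions.
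\begin{itemize}
\item A clique has $8a$ arrivals on average, and fewer than $4a$ with probability $O(1/C)$.
\item At most $B/(2a)=O(g/C)$ cliques have more than $2a$ vertices in the buffer.
\item A clique fails to be hidden with probability at most $rt_0/n=1/C$.
\end{itemize}
By Markov's inequality, with probability at least $1/2$, at least $99\%$ of the cliques are both hidden and committed.

Condition on the order, the partitioner's randomness and the pairs that are not hidden, and suppose that this event holds. The commitments are now determined, while the hidden cliques are still matched uniformly at random.

Suppose first that, for each side, at least $10\%$ of all cliques are hidden and committed to it. Then the expected number of pairs with opposite commitments is at least $(g/5)^2/(2g)=g/50$. None of these pairs is cheap.

Otherwise, at least $89\%$ of the cliques are committed to one side. If all but $g/50$ pairs were cheap, that side would receive at least $0.87\cdot0.99\cdot2gh>3n/4$ vertices. This violates the balance constraint.

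In both cases at least $g/50$ pairs are not cheap, in conditional expectation. Hence $\E\,\cut\ge grh/200=\Omega(n^2/t_0)$. Since $t_0=O(B+B_1)$, some matching gives the required graph.
\end{proof}

\section{Conclusions}\label{sec:concl}

In random order, a seed followed by a greedy rule comes close to the optimal balanced cut on every graph of large average degree, and for bisection its regret has the best possible order.

Three questions remain. First, our lower bounds are for $k=2$, and we do not know the right dependence on $k$. Second, we have not tried to minimize the logarithmic factors in Theorem~\ref{thm:small}. Third, Theorem~\ref{thm:small}(b) covers only back edges. Walks through vertices that have not yet arrived cannot improve the order of the worst-case regret, by Theorem~\ref{thm:main}(b), but they may help on graphs with very small cuts.

\begin{thebibliography}{99}
\small
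\bibitem{AD} S.~Agrawal and N.~Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
\bibitem{Avin} C.~Avin, M.~Bienkowski, A.~Loukas, M.~Pacut and S.~Schmid. Dynamic balanced graph partitioning. \emph{SIAM J. Discrete Math.} 34, 2020.
\bibitem{BuffCut} L.~Baumg\"artner, A.~Chhabra, M.~Fonseca Faraj and C.~Schulz. BuffCut: prioritized buffered streaming graph partitioning. arXiv:2602.21248, 2026.
\bibitem{BW} X.~Bei and W.~Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
\bibitem{BK} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
\bibitem{BDV} A.~Bhaskara, S.~Daruki and S.~Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. arXiv:1802.06992, 2018.
\bibitem{FS} M.~Fonseca Faraj and C.~Schulz. Buffered streaming graph partitioning. \emph{ACM J. Exp. Algorithmics} 27, 2022.
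\bibitem{Foster} D.~Foster, S.~Greenberg, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Hypothesis set stability and generalization. NeurIPS 2019.
\bibitem{GGR} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM} 45, 1998.
\bibitem{He} S.~He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
\bibitem{MS} C.~Mathieu and W.~Schudy. Yet another algorithm for dense max cut: go greedy. SODA 2008.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.
\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
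\bibitem{RV} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54, 2007.
\bibitem{SFBL} R.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin. \emph{Ann. Statist.} 26, 1998.
\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. NIPS 2010.
\bibitem{Stanton} I.~Stanton. Streaming balanced graph partitioning algorithms for random graphs. SODA 2014; arXiv:1212.1121.
\bibitem{SK} I.~Stanton and G.~Kliot. Streaming graph partitioning for large distributed graphs. KDD 2012.
\bibitem{Ts} C.~E.~Tsourakakis. Streaming graph partitioning in the planted partition model. arXiv:1406.7570, 2014.
\bibitem{fennel} C.~E.~Tsourakakis, C.~Gkantsidis, B.~Radunovi\'c and M.~Vojnovi\'c. FENNEL: streaming graph partitioning for massive scale graphs. WSDM 2014.
\bibitem{Wu} Y.~Wu, M.~Bateni, A.~Linhares, F.~Almeida, A.~Montanari, A.~Norouzi-Fard and J.~Tardos. Streaming belief propagation for community detection. arXiv:2106.04805, 2021.
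\bibitem{YLP} S.-Y.~Yun, M.~Lelarge and A.~Proutiere. Streaming, memory limited algorithms for community detection. arXiv:1411.1279, 2014.
\end{thebibliography}

\end{document}
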